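# Validity and Failure of Self-Averaging Cross-Validation in ℓ₁-Regularized Multinomial Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the self-averaging approximate cross-validation (SAACV) of Obuchi and Kabashima for multinomial logistic regression with an ℓ₁ penalty. The number of classes is fixed. The features consist of a fixed number of sub-Gaussian factors plus Gaussian noise, whose covariance Σ is common to all classes. We give a Σ-dependent form of the SAACV equation and prove that, from $M$ samples, it estimates the prediction error within $O(M^{-1/4})$ whenever its solution and the mean squared training score are bounded. The bound holds simultaneously over minimizers and penalty levels. It needs no ridge term or sparsity, and the dimension and scale parameters may be as large as $\exp(M^{1/5})$. Both boundedness conditions hold automatically in the well-conditioned proportional regime. The equation reduces to SAACV when Σ is diagonal or there are two classes. For every larger number of classes, SAACV is inconsistent for some well-conditioned Σ. For Gaussian classes in the proportional regime with bounded, nondegenerate test scores, we give a consistent replacement that does not use Σ.

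## 1 Introduction

Multinomial logistic regression with an ℓ₁ penalty is a standard way to build a sparse classifier. Given features $x_\mu\in\mathbb R^N$ and labels $y_\mu\in\{1,\dots,L\}$, $\mu=1,\dots,M$, a *fit* is any minimizer $W\in\mathbb R^{N\times L}$ of

$$\sum_{\mu}q(y_\mu,W^\top x_\mu)+\lambda\sum_{i,a}|W_{ia}|,\qquad q(y,u)=\log\sum_a e^{u_a}-u_y .$$

To choose λ one needs the prediction error $\epsilon_{\rm pred}=\mathbb E\,q(y,W^\top x)$, where the average is over a fresh sample.

Obuchi and Kabashima (2018) derived two substitutes for cross-validation that require a single fit. The first inverts the Hessian on the active set. The second, SAACV, replaces this inverse by one $L\times L$ matrix, found from a fixed-point equation at cost $O(N+M)$ per iteration. It is a multiclass relative of generalized cross-validation (Golub et al., 1979).

Their derivation is a cavity argument that neglects both changes of the active set and correlations between features. It leaves three questions open. Is the formula correct? Does the iteration converge at a speed independent of the system size? Is the insensitivity to correlations seen in their experiments a general fact, and if not, what should replace the formula? We answer these questions for features with Gaussian noise.

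Most existing guarantees concern one score per sample. Approximate leave-one-out formulas are justified for smooth penalties (Rahnama Rad and Maleki, 2020) and for strongly convex nonsmooth ones (Auddy et al., 2023; Bellec, 2025a, 2026). For the Lasso with squared loss, the ridge term can be dropped (Miolane and Montanari, 2021; Celentano et al., 2023). Bellec (2025b) relates bounded Lasso risk to an observable condition, in the spirit of our Theorems 1 and 2.

For several classes, Loureiro et al. (2021) derive the limiting law of the scores in Gaussian mixtures, and Tan and Bellec (2023) treat the unpenalized model. Ghane et al. (2026) compare optimal values of matrix problems, without a rate, and obtain statistics of minimizers under a stability hypothesis. These results do not control the pattern of exact zeros from which SAACV is computed. We know of no earlier guarantee for SAACV with three or more classes.

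Our proof uses the Kac–Rice approach to empirical risk (Maillard et al., 2020), with weights and scores as separate variables as in Asgari et al. (2025). Those works assume smoothness and nondegeneracy. We remove both by attaching to every minimizer a fixed amount of mass of one random measure. The first moment of this measure is then bounded, at finite $M$, by a model in which the corrected training scores are a fresh test sample. The loss in this comparison is governed by a potential whose minimizer solves the SAACV equation.

Sec. 2 states the formulas and their guarantees. Sec. 3 constructs the failure, and Sec. 4 concludes. The remaining proofs are in the appendices.

## 2 Formulation

### 2.1 Notations

The samples are independent and have the form

$$x_\mu=\Theta f_\mu+\Sigma^{1/2}z_\mu ,$$

where the pairs $(y_\mu,f_\mu)$ are identically distributed, $f_\mu\in\mathbb R^k$, and $z_\mu\sim\mathcal N(0,I_N)$ is independent of them. The joint law of label and factor is otherwise arbitrary. The choice $f=e_y$ gives *Gaussian classes*. Put $\Omega=\exp(M^{1/5})$. We assume throughout, for a constant κ:

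- **(A1)** Each class has probability at least $1/\kappa$, $\mathbb Eff^\top\succeq I/\kappa$, and $\|f\|$ has sub-Gaussian norm at most κ.
- **(A2)** $N$, $\|\Theta\|_{\rm op}$, $\|\Sigma\|_{\rm op}$ and $\|\Sigma^{-1}\|_{\rm op}$ are at most Ω.

Positive constants $K,c$ depend only on $(L,k,\kappa)$ and may change between lines. *With high probability* means on an event of probability at least $1-Ke^{-\sqrt M}$, so we may assume that $M$ is large. Unmarked norms and inner products are Euclidean or Frobenius.

The softmax ignores a common shift of the scores. We remove this zero mode by working in $\mathcal V=\{u\in\mathbb R^L:\sum_a u_a=0\}$, of dimension $d=L-1$. Let $\bar e_a$ be the projection of $e_a$ on $\mathcal V$. The active spaces of a fit are

$$T_i=\operatorname{span}\{\bar e_a:W_{ia}\ne0\},\qquad T=\textstyle\bigoplus_iT_i\subset\mathcal V^N .$$

After recording them, we project the rows $w_i$ of $W$ on $\mathcal V$. The penalty becomes $\mathcal P_\lambda(W)=\lambda\sum_i\min_t\|w_i+t\mathbf 1\|_1$.

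Let $u_\mu=W^\top x_\mu$, and let $b^\mu$ and $F^\mu$ be the gradient and Hessian of $q(y_\mu,\cdot)$ at $u_\mu$. On $\mathcal V$ we have $\|b^\mu\|\le\sqrt2$ and $0\prec F^\mu\preceq I/2$. The matrices $X,U,B$ have rows $x_\mu,u_\mu,b^\mu$.

### 2.2 Approximate formula

For a $d\times d$ matrix $R\succ0$, let χ be the inverse of the compression of $\Sigma\otimes R$ to $T$, extended by zero. Let $\chi_{ij}$ be its $d\times d$ blocks. Define

$$\mathcal R(C)=\sum_\mu\big((F^\mu)^{-1}+C\big)^{-1},\qquad \mathcal T_\Sigma(R)=\sum_{i,j}\Sigma_{ij}\chi_{ij}.$$

The self-averaging (SA) equation and the resulting estimate are

$$C_\Sigma=\mathcal T_\Sigma(\mathcal R(C_\Sigma)),\qquad \epsilon_\Sigma=\frac1M\sum_\mu q(y_\mu,u_\mu+C_\Sigma b^\mu).\tag{1}$$

Lemma 6 shows that (1) has at most one solution $C_\Sigma\succeq0$.

**Theorem 1.** *With high probability, the following holds for every $\lambda\in[\Omega^{-1},\Omega]$ and every fit. If $\|U\|^2\le\kappa M$ and (1) has a solution $0\preceq C_\Sigma\preceq\kappa I$, then*

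$$|\epsilon_\Sigma-\epsilon_{\rm pred}|\le KM^{-1/4}.$$

Both conditions can be checked while computing the estimate. The constant does not depend on $N$, λ, Θ or Σ. In the usual scaling the conditions are automatic.

**Theorem 2.** *Suppose also that $N\le\kappa M$ and $\|\Theta\|_{\rm op},\|\Sigma\|_{\rm op},\|\Sigma^{-1}\|_{\rm op}\le\kappa$. With high probability, for every $\lambda\in[\sqrt M/\kappa,\Omega]$ and every fit:*

1. *$\|W\|\le K$, $\|U\|^2\le KM$, and (1) has a solution $0\preceq C_\Sigma\preceq KI$;*
2. *$|\epsilon_\Sigma-\epsilon_{\rm pred}|\le KM^{-1/4}$;*
3. *the recursion $C\leftarrow\mathcal T_\Sigma(\mathcal R(C))$, started at $0$, is within $K(1-c)^t$ of $C_\Sigma$ after $t$ steps.*

Hence minimizing $\epsilon_\Sigma$ over this range of λ gives a prediction error within $2KM^{-1/4}$ of the best one in the range.

#### Independent noise and the binomial case

SAACV is (1) with Σ replaced by $I$, and we write $\epsilon_{\rm SA}$ for its value. Indeed, without a ridge term the feature variance cancels from the equations of Obuchi and Kabashima. Their zero-mode-removed inverse for feature $i$, projected on $\mathcal V$, is $(R|_{T_i})^{-1}$, the inverse of the compression of $R$ to $T_i$.

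**Corollary 3.** *If Σ is diagonal, or if $L=2$, then $\epsilon_{\rm SA}=\epsilon_\Sigma$. In these cases Theorems 1 and 2 hold for SAACV itself.*

*Proof.* For diagonal Σ we have $\mathcal T_\Sigma(R)=\sum_i(R|_{T_i})^{-1}$. For $L=2$, $R$ is a scalar and $\mathcal T_\Sigma(R)=\dim T/R$. Neither expression involves Σ. ∎

The factors Θ do not enter (1). The correlated simulations of Obuchi and Kabashima use overlapping class means or equicorrelated noise. Both are factor models with diagonal Σ, so they do not test general correlations.

### 2.3 A formula without the covariance

For Gaussian classes, the correction can be found without knowing Σ. Let $\hat Q(C)$ be the pooled within-class sample covariance of the vectors $u_\mu+Cb^\mu$, and choose

$$\hat C\in\operatorname*{arg\,min}_{0\preceq C\preceq\bar KI}\Big\{\tfrac12\log\det\hat Q(C)-\frac1M\sum_\mu\log\det(I+CF^\mu)\Big\}.\tag{2}$$

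Let $\epsilon_{\rm ML}$ be the estimate in (1) with $\hat C$ in place of $C_\Sigma$. Gaussianity of scores was used earlier, for risk estimation without labels, by Balasubramanian et al. (2011).

**Theorem 4.** *Consider Gaussian classes with $N\le\kappa M$. Replace $\mathcal P_\lambda$ by any deterministic finite convex penalty on $\mathcal V^N$, and let $\bar K$ be a sufficiently large constant. Then $\epsilon_{\rm ML}-\epsilon_{\rm pred}\to0$ in probability as $M\to\infty$, uniformly over minimizers with $W^\top\Sigma W\succeq I/\kappa$ and $\mathbb E\|W^\top x\|^2\le\kappa$.*

For ℓ₁ fits in the setting of Theorem 2, both conditions hold, with a larger κ, as soon as every class has at least $cM$ nonzero weights (Appendix C).

### 2.4 Summary of procedures

For two classes or independent noise, iterate the original SAACV equation. For a known Σ, iterate (1); the cost per step remains $O(N+M)$ if Σ has diagonal blocks of bounded size. For Gaussian classes with unknown Σ, solve (2). That problem has dimension $d(d+1)/2$, each evaluation costs $O(ML^3)$, and it uses only the training scores and labels.

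## 3 When is SAACV wrong?

With three or more classes, two correlated features can be active for different classes. Their contributions to $\mathcal T_\Sigma$ then interact, and SAACV misses the interaction.

**Theorem 5.** *Let $L\ge3$, let the class probabilities be $\pi_a>0$, and let Σ be block diagonal with blocks $\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}$, $|\rho|<1$. For every sufficiently small $\gamma>0$ there are Gaussian classes with bounded means, and a penalty level $\lambda\asymp\sqrt M$, with the following property. As $N/M\to\gamma$, with probability tending to one, every fit satisfies*

$$\epsilon_{\rm SA}-\epsilon_{\rm pred}=\frac{L^2\rho^2}{2d(d^2-\rho^2)}\Big(\pi_1+\pi_2-\frac2L\Big)\gamma+O(\gamma^{5/4}).$$

*The implied constant depends only on $L,\pi,\rho$.*

Any nonuniform π satisfies $\pi_1+\pi_2\neq 2/L$ after relabeling. So the bias is nonzero for every $\rho\ne0$ and small γ, and it can have either sign. It has the same order as the whole correction to the training error.

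*Proof.* Constants here depend on $L,\pi,\rho$. Put $\beta=\gamma^{1/4}$ and $\lambda=\beta M/\sqrt N$. Let $W^*$ have row $\beta\bar e_1/\sqrt N$ for odd $i$ and $\beta\bar e_2/\sqrt N$ for even $i$. Put $S^*=(ML/d)W^*$. Each row of $S^*$ has one entry λ and all others $-\lambda/d$, so $S^*\in\partial\mathcal P_\lambda(W^*)$. Take the class means

$$m_a=\pi_a^{-1}\big(\Sigma/L+(L/d)I\big)W^*\bar e_a .$$

*The fit is close to $W^*$.* Let $B^*$ be the matrix $B$ at $W^*$. We have $\nabla q(y,u)=-\bar e_y+u/L+O(\|u\|^2)$ and $\sum_a\bar e_a\bar e_a^\top=I$. Hence $\mathbb EX^\top B^*=-S^*+O(M\beta^2)$. Unit linear functionals of each summand are sub-Gaussian, so a net argument bounds the fluctuation by $O(\sqrt{MN})=O(M\beta^2)$.

For a fit, $S=-X^\top B$ is a subgradient of the penalty. With $Y=W-W^*$, monotonicity of the subdifferential gives

$$\langle B-B^*,XY\rangle\le KM\beta^2\|Y\|.$$

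Every term on the left is nonnegative. The μth term is at least $c\min(\|Y^\top x_\mu\|^2,\|Y^\top x_\mu\|)$ if $\|W^{*\top}x_\mu\|\le1$, which holds for three quarters of the samples. For each unit vector $t$ we have $\mathbb P(|t^\top x|\ge c)\ge3/4$. For small γ, the Vapnik–Chervonenkis inequality for half-spaces then shows that, for all $Y$ at once, half of the samples have $\|Y^\top x_\mu\|\ge c\|Y\|$.

The left side is therefore at least $cM\min(\|Y\|^2,\|Y\|)$. Thus $\|Y\|\le K\beta^2$. Since $\|X\|_{\rm op}^2\le KM$, also $\|S-S^*\|\le KM\beta^2$.

*The active spaces.* Except for $K\beta^2N$ rows, we now have $w_i\ne0$ and $\|s_i-s_i^*\|<\lambda/2$. In these rows only the intended class can be active, because $\lambda/d\le\lambda/2$.

*The two corrections.* We have $\mathcal R(0)=(M/L)(I+O(\beta))$ and $\mathcal T_\Sigma(R)\preceq NR^{-1}$. By Lemma 6(i), $C_\Sigma$ and $C_I$ exist and are $O(\gamma)$. Put $v_a=\bar e_a/\|\bar e_a\|$, so that $\langle v_a,v_b\rangle=-1/d$ for $a\ne b$. Invert the $2\times2$ matrix of each block, and use (6) below for the exceptional rows. This gives

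$$C_\Sigma=\frac{L\gamma}2\,\frac{v_1v_1^\top+v_2v_2^\top+(\rho^2/d)(v_1v_2^\top+v_2v_1^\top)}{1-\rho^2/d^2}+O(\beta\gamma).$$

The matrix $C_I$ is given by the same expression at $\rho=0$. Up to $O(\beta\gamma)$,

$$v_a^\top(C_I-C_\Sigma)v_a=\frac{L\gamma\rho^2}{2d^2(d^2-\rho^2)}\times\begin{cases}d^2-1,&a\le2,\\-2L,&a\ge3.\end{cases}$$

Finally, $\epsilon_{\rm SA}-\epsilon_\Sigma=\langle C_I-C_\Sigma,B^\top B/M\rangle+O(\gamma^2)$ and $B^\top B/M=(d/L)\sum_a\pi_av_av_a^\top+O(\beta)$. Substituting gives the stated expression, and $\epsilon_\Sigma-\epsilon_{\rm pred}\to0$ by Theorem 2. ∎

For $L=3$ this example has $W^\top\Sigma W\succeq c\beta^2I$. So formula (2) is consistent on an example where SAACV is not.

## 4 Conclusion

In the Gaussian factor model, and under the conditions of Theorem 1 or 2, SAACV is consistent for independent noise with any fixed number of classes. It is consistent for general covariances when there are two classes. Its insensitivity to correlations ends at three classes, where (1) remains valid and (2) offers a replacement for Gaussian classes.

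We have not treated non-Gaussian noise, class-dependent covariances, an unpenalized intercept or a growing number of classes. We do not claim that the rate $M^{-1/4}$ is optimal.

## Appendix A. The SA equation

Fix $U$ and a symmetric operator $0\preceq D\preceq I$ on $\mathcal V^N$. For $H\succ0$ put

$$\Delta(H)=\det(I-D+HD),\qquad\chi(H)=D^{1/2}(I-D+D^{1/2}HD^{1/2})^{-1}D^{1/2}.$$

Then $0\preceq\chi(H)\preceq H^{-1}$ and $\Delta(H+H')=\Delta(H)\det(I+\chi(H)H')$. The function $\log\Delta$ is increasing and concave, with gradient χ. Define

$$\varphi(C)=\sum_\mu\log\det(I+CF^\mu),\qquad\psi(R)=\log\Delta(\Sigma\otimes R),$$

$$h(C)=\varphi(C)-\langle C,\mathcal R(C)\rangle,\qquad J(C)=h(C)+\psi(\mathcal R(C)).$$

On symmetric matrices, φ is concave with gradient $\mathcal R$. Put $\mathcal T=\nabla\psi$ and $\mathcal F=\mathcal T\circ\mathcal R$. When $D$ is the orthogonal projection on $T$, we have $\mathcal T=\mathcal T_\Sigma$.

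For $C,C'\succeq0$ and $t\ge0$, concavity of ψ gives

$$h(C')+\psi(\mathcal R(C')+tI)-J(C)\le h(C')-h(C)+\langle\mathcal F(C),\mathcal R(C')-\mathcal R(C)+tI\rangle.\tag{3}$$

For $C'=\mathcal F(C)$, the right side equals $t\operatorname{tr}C'-\operatorname{Br}(C',C)$, where

$$\operatorname{Br}(C',C)=\varphi(C)+\langle\mathcal R(C),C'-C\rangle-\varphi(C')\ge0 .$$

Call $U$ *regular* if $\|U\|^2\le2\kappa M$ and each class has at least $M/(2\kappa)$ samples. Then $cM$ samples of each class have bounded scores, and hence $F^\mu\succeq cI$. For a unit vector $v\in\mathcal V$, those in the class maximizing $v_a$ have $|\langle b^\mu,v\rangle|\ge c$. Writing $R_\mu=((F^\mu)^{-1}+C)^{-1}$, we obtain

$$B^\top B\succeq cMI,\qquad R_\mu\succeq\frac{cI}{1+\|C\|}\ \text{ for }cM\text{ samples}.\tag{4}$$

In particular, $-\nabla^2\varphi\succeq cM$ on bounded sets of $C\succeq0$.

We also need nonsymmetric $C=C_{\rm s}+C_{\rm a}$, with symmetric part $C_{\rm s}\succeq0$ and antisymmetric part $C_{\rm a}$. Evaluating $R_\mu$ at $C_{\rm s}$,

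$$\varphi(C)-\varphi(C_{\rm s})=\sum_\mu\log\det(I+R_\mu^{1/2}C_{\rm a}R_\mu^{1/2})\ge0.\tag{5}$$

An antisymmetric $Y$ satisfies $\det(I+Y)\ge1+\|Y\|^2/2$. So (5) is at least $cM\min(\|C_{\rm a}\|,1)^2$ when $U$ is regular and $C_{\rm s}$ is bounded.

The next lemma combines the standard argument for monotone subhomogeneous maps (Yates, 1995) with the descent argument of the concave–convex procedure (Yuille and Rangarajan, 2003). Norms of $d\times d$ matrices in it are operator norms.

**Lemma 6.** *Let $D$ be the projection on $T$.*

*(i) If $C\succeq0$ and $\|\mathcal F(C)-C\|\le s<1$, there is a fixed point $C^*\succeq0$ with $\|C-C^*\|\le s(1+\|C^*\|)$.*

*(ii) A fixed point $C^*\succeq0$ is unique. The recursion converges to it from every $C\succeq0$, geometrically with ratio $\omega=\|C^*\|/(1+\|C^*\|)$.*

*(iii) If $U$ is regular and $C^*$ is bounded, then $J(C)-J(C^*)\ge cM\min(\|C-C^*\|,1)^2$ for all $C\succeq0$.*

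*(iv) Let $U$ be regular, and let $C\succeq0$ and $\mathcal F(C)$ be bounded. Changing $U$ by at most $s\le1$ in norm and changing $n_0$ of the spaces $T_i$ changes $\mathcal F(C)$ by at most $K(s+n_0/M)$.*

*Proof.* The map $\mathcal T$ reverses order and is homogeneous of degree $-1$. Since $(F^\mu)^{-1}-I\succ0$, the map $\mathcal G(E)=\mathcal F(E-I)$ is defined and increasing on $E\succeq0$. It satisfies $\mathcal G(tE)\preceq t\mathcal G(E)$ for $t\ge1$, and the reverse inequality for $t\le1$. In the variable $E=I+C$, the recursion is $E\leftarrow I+\mathcal G(E)$.

(i) These inequalities show that the recursion decreases $E/(1-s)$ and increases $E/(1+s)$. Monotone iteration gives a fixed point $E^*$ between the two. Then $-sE^*\preceq E-E^*\preceq sE^*$.

(ii) We have $C^*\preceq\omega E^*$. Hence, for $0\le s\le1$ and $s'\ge0$, one step maps the order interval $[(1-s)E^*,(1+s')E^*]$ into $[(1-\omega s)E^*,(1+\omega s')E^*]$.

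(iii) Let $C_t$ be the iterates from $C$. By (3) and (ii), $J(C)-J(C^*)\ge\sum_t\operatorname{Br}(C_{t+1},C_t)$. Assume $r=\min(\|C-C^*\|,1)>0$, and take the last $t$ with $\|C_t-C^*\|\ge r$. Then $C_{t+1}$ is bounded, and $\|C_{t+1}-C_t\|\ge cr$ by (i). Strong concavity of φ on the last stretch of length $cr$ of this segment gives $\operatorname{Br}(C_{t+1},C_t)\ge cMr^2$.

(iv) Let $P$ be the orthogonal projection on $(\Sigma\otimes R)^{1/2}T$, and let $\operatorname{Tr}_N$ be the partial trace over features. Then

$$\mathcal T(R)=R^{-1/2}(\operatorname{Tr}_NP)R^{-1/2}.\tag{6}$$

Changing $n_0$ spaces changes $P$ by at most $2n_0d$ in trace norm, and $\mathcal R(C)\succeq cMI$. Changing $U$ changes $\mathcal R(C)$ by at most $K\sqrt Ms$. Order reversal and homogeneity convert this into a relative change $O(s)$ of $\mathcal T$. ∎

## Appendix B. Decoupling of the scores

Put

$$\tau=\sqrt M,\quad\eta=e^{-\tau},\quad\delta=\eta^{1/2},\quad\theta=\Omega^{-8},\quad n=(M+N)d .$$

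Every fixed power of Ω is $e^{o(\tau)}$. Let $\mathsf n_\Gamma$ denote the centered Gaussian density with covariance Γ.

Write $X=\Phi\Theta^\top+Z\Sigma^{1/2}$, where Φ and $Z$ have rows $f_\mu$ and $z_\mu$. Let $\mathcal E$ be the event that each class has at least $M/(2\kappa)$ samples, $\|\Phi\|\le K\sqrt M$, and $\|Z\|_{\rm op}\le K\sqrt{M+N}$. It has probability at least $1-Ke^{-cM}$, and on it $\|X\|_{\rm op}\le\Omega^2$.

### B.1 A measure that charges every minimizer

Let $\mathcal P$ be a finite convex penalty. A *state* is any pair $(U,V)\in\mathcal V^M\times\mathcal V^N$. The matrix $U$ and the labels determine $B$ and $F^\mu$. The matrix $V$ determines

$$W=\operatorname{prox}_{\mathcal P}(V),\qquad S=V-W\in\partial\mathcal P(W),\qquad D=\partial W/\partial V .$$

The derivative $D$ exists almost everywhere and is symmetric, with $0\preceq D\preceq I$. Appendix A is applied with this $U$ and $D$. Define

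$$\zeta=(U-XW,\ S+X^\top B),\qquad G=\sum_\mu x_\mu x_\mu^\top\otimes F^\mu,$$

$$Q=W^\top\Sigma W+\eta^2I,\qquad\tilde U=U-\Phi\Theta^\top W .$$

Minimizers correspond to states with $\zeta=0$. A state is *admissible* if

$$\|U\|^2\le2\kappa M,\qquad\|W\|,\|S\|\le\Omega^3,\qquad\|\tilde UQ^{-1/2}\|\le K_0\sqrt{M+N},$$

where $K_0$ is a large constant. This condition does not involve $Z$. Consider the random measure

$$d\nu=1_{\mathcal E}\,1_{\rm admissible}\;\mathsf n_{\eta^2I}(\zeta)\,\Delta(\theta I+G)\,dU\,dV .$$

**Lemma 7.** *On $\mathcal E$, let a state $(U^0,V^0)$ satisfy $\|\zeta^0\|\le\eta^2$, $\|U^0\|^2\le\kappa M$ and $\|W^0\|,\|S^0\|\le\Omega^3/2$. Then the ball of radius δ around it has ν-mass at least $1/5$.*

*Proof.* Put $\Psi=\zeta+\theta(B,W)$, a Lipschitz function of the state. As a set-valued function of $(B,W)$, ζ is a subdifferential plus a skew linear map, so it is maximal monotone. Adding $\theta I$ to a maximal monotone operator makes it surjective (Minty, 1962). Hence, for each ξ with $\|\xi\|\le2\sqrt n$, some state has $\Psi=\Psi^0+\eta\xi$. Monotonicity gives

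$$\eta^2\|\xi\|^2\ge\|\zeta-\zeta^0\|^2+\theta^2\|(B-B^0,W-W^0)\|^2 .$$

By the definition of ζ, this state is within $\eta\Omega^K\le\delta$ of $(U^0,V^0)$. It is admissible, because $\tilde U=Z\Sigma^{1/2}W+\zeta_1$, where $\zeta_1$ is the first component of ζ. Also $\|\zeta\|^2\le\eta^2(\|\xi\|^2+1)$, so $\mathsf n_{\eta^2I}(\zeta)\ge e^{-1/2}\mathsf n_{\eta^2I}(\Psi-\Psi^0)$.

A Schur complement shows that the Jacobian determinant of Ψ is

$$\prod_\mu\det(I+\theta F^\mu)\;\Delta\Big(\theta I+\sum_\mu x_\mu x_\mu^\top\otimes F^\mu(I+\theta F^\mu)^{-1}\Big)\le2\Delta(\theta I+G).$$

A standard Gaussian vector has norm at most $2\sqrt n$ with probability at least $3/4$. The area formula now bounds the mass below by $\frac34\cdot\frac12e^{-1/2}>\frac15$. ∎

### B.2 The first moment

For an admissible state with regular $U$, let $C$ minimize the strictly convex, coercive function

$$\tfrac12\|(\tilde U+BC)Q^{-1/2}\|^2-\varphi(C_{\rm s})$$

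over all $d\times d$ matrices with $C_{\rm s}\succeq0$. Put

$$U^+=U+BC,\qquad\tilde U^+=\tilde U+BC,\qquad R=B^\top\tilde U^+Q^{-1}.$$

The dual cone of the constraint set consists of the symmetric positive semidefinite matrices. So the optimality conditions are

$$R=R^\top\succeq\mathcal R(C_{\rm s}),\qquad\langle R,C\rangle=\langle\mathcal R(C_{\rm s}),C_{\rm s}\rangle\le Md.\tag{7}$$

Since $\langle R,C\rangle=\langle\tilde U^+Q^{-1/2},BCQ^{-1/2}\rangle$, it follows that $\|BCQ^{-1/2}\|\le\|\tilde UQ^{-1/2}\|+\sqrt{Md}$. By (4),

$$\|CQ^{-1/2}\|\le K\sqrt{1+N/M}.\tag{8}$$

In particular, $\|C\|$, $\|R\|$ and $\|R^{-1}\|$ are at most $e^{K\tau}$. Define the *gap*

$$\Lambda=\varphi(C)-\varphi(C_{\rm s})+J(C_{\rm s})-\inf_{C'\succeq0}\big[h(C')+\psi(\mathcal R(C')+7d\tau I)\big].$$

Fix test functions $\ell_1,\dots,\ell_M$ with $|\ell_j(y,0)|\le\kappa$ and

$$|\ell_j(y,u)-\ell_j(y,u')|\le\kappa(1+\|u\|+\|u'\|)\|u-u'\|.$$

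We always take $\ell_1=q$ and $\ell_2=\|u\|^2$. With expectations over a fresh sample, put $\sigma^2=1+\mathbb E\|W^\top x\|^2$ and

$$\operatorname{err}_j=\frac1M\sum_\mu\ell_j(y_\mu,u_\mu^+)-\mathbb E\ell_j(y,W^\top x),\qquad\Xi=\sum_j\cosh\big(M^{3/4}\operatorname{err}_j/\sigma^2\big).$$

**Lemma 8.** $\displaystyle\mathbb E\int e^{\Lambda}\,\Xi\,d\nu\le e^{K\tau}$.

*Proof.* We use the following consequence of eigenvalue interlacing.

(∗) Suppose that $0\prec H\preceq e^{K\tau}I$, that $H'\succeq e^{-K\tau}I$, and that their quadratic forms agree on a subspace of bounded codimension. Then $\det H\le e^{K'\tau}\det H'$.

In Steps 1 and 2, fix an admissible state, and fix labels and factors satisfying the conditions in $\mathcal E$.

*Step 1: the density.* Put $\tilde S=S+\Theta\Phi^\top B$. Then $\mathbb E_Z\mathsf n_{\eta^2I}(\zeta)$ is the density at $(\tilde U,\tilde S)$ of the Gaussian vector

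$$(Z\Sigma^{1/2}W+\eta Z_1,\ -\Sigma^{1/2}Z^\top B+\eta Z_2),$$

where $Z_1,Z_2$ are independent standard Gaussian matrices. The two components have covariances $I\otimes Q$ and $\Gamma=\Sigma\otimes B^\top B+\eta^2I$, and their cross-covariance has rank at most $d^2$. By (∗), the normalizing constant is at most $e^{K\tau}$ times the product of the two marginal ones.

The exponent is $-m/2$, where $m$ is the least value of $\|Z\|^2+\|Z_1\|^2+\|Z_2\|^2$ among matrices producing $(\tilde U,\tilde S)$. Take the minimizing matrices, and put $Y=\tilde U^+Q^{-1}$ and $S^+=\tilde S+\Sigma WR$. Since $R=R^\top=Y^\top B$,

$$S^+=-\Sigma^{1/2}(Z-YW^\top\Sigma^{1/2})^\top B+\eta Z_2 .$$

Therefore

$$\begin{aligned}\|\Gamma^{-1/2}S^+\|^2&\le\|Z-YW^\top\Sigma^{1/2}\|^2+\|Z_1-\eta Y\|^2+\|Z_2\|^2\\&=m-2\langle Y,\tilde U\rangle+\langle Y,YQ\rangle\\&=m-\|\tilde U^+Q^{-1/2}\|^2+2\langle R,C\rangle .\end{aligned}$$

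This proves

$$\mathbb E_Z\mathsf n_{\eta^2I}(\zeta)\le e^{K\tau+\langle R,C\rangle}\,\mathsf n_{I\otimes Q}(\tilde U^+)\,\mathsf n_\Gamma(S^+).\tag{9}$$

Using only $m\ge\|\Gamma^{-1/2}\tilde S\|^2$, we also get

$$\mathbb E_Z\mathsf n_{\eta^2I}(\zeta)\le e^{K\tau}\det(2\pi Q)^{-M/2}\,\mathsf n_\Gamma(\tilde S).\tag{10}$$

*Step 2: the determinant.* Let $P_1$ and $P_2$ project on the orthogonal complements of the columns of $B$ and of $\Sigma^{1/2}W$. For an independent copy $Z''$ of $Z$, the matrix

$$Z'=Z''+P_1(Z-Z'')P_2$$

is standard Gaussian and independent of ζ. Let $G'$ be $G$ built from $X'=Z'\Sigma^{1/2}$. Since $X-X'$ has rank at most $k+2d$, fact (∗) gives, on $\mathcal E$,

$$\Delta(\theta I+G)\le e^{K\tau}\Delta(\theta I+G')\le e^{K\tau}\Delta(\tau\Sigma\otimes I+G').$$

We remove the samples from $G'$ one at a time. Fix $C'\succeq0$, and put $R_\mu=((F^\mu)^{-1}+C')^{-1}\preceq I$. Let $H\succeq\tau\Sigma\otimes I$, let $x=\Sigma^{1/2}z$ with $z$ standard Gaussian, and put $C_x=(x\otimes I)^\top\chi(H)(x\otimes I)$. Concavity of $\log\det$ gives

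$$\frac{\Delta(H+xx^\top\otimes F^\mu)}{\Delta(H)}=\det(I+C_xF^\mu)\le\det(I+C'F^\mu)\,e^{\langle R_\mu,C_x-C'\rangle}.$$

The operator $\mathcal K=(\Sigma\otimes R_\mu)^{1/2}\chi(H)(\Sigma\otimes R_\mu)^{1/2}$ satisfies $0\preceq\mathcal K\preceq I/\tau$. Moreover $\langle R_\mu,C_x\rangle=z^\top(\operatorname{Tr}_d\mathcal K)z$, and this partial trace over $\mathcal V$ has norm at most $d/\tau$. With $t=(1-(2d+1)/\tau)^{-1}$,

$$\mathbb Ee^{\langle R_\mu,C_x\rangle}\le\exp\frac{\operatorname{tr}\mathcal K}{1-2d/\tau}\le\det(I+t\mathcal K)=\frac{\Delta(H+t\,\Sigma\otimes R_\mu)}{\Delta(H)}.$$

The middle step uses $\log(1+tv)\ge v/(1/t+1/\tau)$ for $0\le v\le1/\tau$. Apply this to each sample in turn. Since $\tau I+t\mathcal R(C')\preceq\mathcal R(C')+7d\tau I$, we obtain

$$\mathbb E\Delta(\tau\Sigma\otimes I+G')\le\exp\big[h(C')+\psi(\mathcal R(C')+7d\tau I)\big].\tag{11}$$

*Step 3: integration.* Combine (7), (9) and (11), using the independence of $Z'$ and ζ. The $Z$-average of the density of ν, multiplied by $e^\Lambda\Xi$, is at most

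$$e^{K\tau}\,\Big[\Xi\;\mathsf n_{I\otimes Q}(\tilde U^+)e^{\varphi(C)}\Big]\Big[\mathsf n_\Gamma(S^+)e^{\psi(R)}\Big].\tag{12}$$

Regard $C$ and $R$ as free parameters, together with the matrices $B^\top B$ and $\Phi^\top B$ that appear in the second bracket. They lie in the convex set of bounded dimension on which $C_{\rm s}\succeq0$, $R\succeq e^{-K\tau}I$, $B^\top B\succeq I$, and all norms are at most $e^{K\tau}$. For an admissible state, the logarithm of (12) is $e^{K\tau}$-Lipschitz on this set. So (12) is at most a constant times its sum over a deterministic net of $e^{K\tau}$ parameter values.

Fix a net point and drop the restrictions on the state and the data. The second bracket now depends on $V$ alone. The map $u_\mu\mapsto u_\mu+C^\top b^\mu$ is injective, because $C_{\rm s}\succeq0$ and $q$ is strictly convex on $\mathcal V$. The Jacobian determinant of $U\mapsto U^+$ is $e^{\varphi(C)}$.

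Integrate the first bracket over $U$, and then average over labels and factors. The result is at most the expectation of Ξ when the pairs $(y_\mu,u_\mu^+)$ are independent copies of $(y,W^\top x+\eta z')$, with $z'$ standard Gaussian. By (A1), each $\ell_j$ of such a pair has sub-exponential norm at most $K\sigma^2$. Its mean is within $K\eta\sigma^2$ of $\mathbb E\ell_j(y,W^\top x)$. So this expectation is at most $Me^{K\sqrt M}$, uniformly in $W$.

Finally, $V\mapsto S+\Sigma WR$ is injective by monotonicity, and its Jacobian determinant is $e^{\psi(R)}$. The second bracket therefore integrates to at most one. Summing over the net finishes the proof. ∎

### B.3 The active spaces

Now let $\mathcal P=\mathcal P_\lambda$. Each row $s_i$ is the projection of $v_i$ on the polytope $\{s\in\mathcal V:\|s\|_\infty\le\lambda\}$. Consider the affine spaces

$$\operatorname{aff}(\text{face})+\operatorname{span}\{\bar e_a:a\in A\},\qquad A\subset\{1,\dots,L\}.$$

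Let $\mathcal H$ be a union of at most $K$ hyperplanes that contains every such space other than $\mathcal V$ itself. It contains the boundaries of the cells "face plus normal cone", on which the proximal map is affine.

Suppose that $v_i\notin\mathcal H$, and put $E=\{a:|s_{ia}|=\lambda\}$. The block $D_i$ of $D$ is then the projection on $\operatorname{span}\{\bar e_a:a\in E\}$, which is the orthogonal complement of the face containing $s_i$. Any ℓ₁-minimal representative of $w_i$ has its support $A$ inside $E$. The sets $A$ and $E$ give the same span, since otherwise $v_i=s_i+w_i$ would lie in $\mathcal H$. Thus $D_i$ is the projection on $T_i$, and it is constant on each component of the complement of $\mathcal H$.

Call a state *ambiguous* if at least $n_0=\lceil M^{3/4}\rceil$ rows of $V$ are within δ of $\mathcal H$.

**Lemma 9.** $\mathbb E\,\nu(\text{ambiguous states})\le e^{-M}$.

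*Proof.* Since $G$ has rank at most $Md$, on $\mathcal E$ we have $\Delta(\theta I+G)\le\Omega^{KM}\Delta(\theta I)$. Apply (10). Because $\Gamma\succeq I/\Omega$, the choice of θ gives $\mathsf n_\Gamma(\tilde S)\le K\mathsf n_\Gamma(\tilde S+\theta W)$.

Move $B^\top B$ and $\Phi^\top B$ to a net, as in Step 3. The integral over admissible $U$ of $\det(2\pi Q)^{-M/2}$ is at most $\Omega^{KM}$.

Next change variables from $V$ to $S+\theta W$. This map is injective, with Jacobian determinant $\Delta(\theta I)$. It acts on each row by a 1-Lipschitz map with at most $K$ affine pieces. So it sends the δ-neighborhood of $\mathcal H$ into the δ-neighborhood of at most $K$ hyperplanes.

A Gaussian vector with covariance at least $I/\Omega$ is $\Omega^{-1/2}$ times a standard one plus an independent vector. It therefore has $n_0$ prescribed rows in that neighborhood with probability at most $(K\delta\sqrt\Omega)^{n_0}$. Altogether the expectation is at most

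$$e^{K\tau}\Omega^{KM}(KN\delta\sqrt\Omega)^{n_0}\le\exp\big(KM^{6/5}-\tfrac12M^{5/4}\big)\le e^{-M}.\qquad∎$$

**Proposition 10.** *With high probability, for every $\lambda\in[\Omega^{-1},\Omega]$ and every fit with $\|U\|^2\le\kappa M$, there is an admissible state with the following properties:*

1. *its $U$ and $W$ are within δ of those of the fit;*
2. *$\Lambda+\log\Xi\le K\tau$;*
3. *each $D_i$ is a projection, equal to the projection on the fit's $T_i$ except for $n_0$ rows.*

*For a fixed convex penalty, properties 1 and 2 hold for every minimizer with $\|U\|^2\le\kappa M$ and $\|W\|\le\Omega^2$.*

*Proof.* Take a grid of penalty levels with mesh $\eta^3$; it has at most $e^{4\tau}$ points. Apply Markov's inequality to Lemmas 8 and 9. With high probability, at every grid point, $\int e^\Lambda\Xi\,d\nu\le e^{K\tau}$ and the ambiguous states have mass at most $1/10$.

Given a fit, let $\lambda'$ be the nearest grid point, and put $S^0=-(\lambda'/\lambda)X^\top B$. Then $S^0\in\partial\mathcal P_{\lambda'}(W)$, and the state $(XW,W+S^0)$ has residual at most $\eta^3\sqrt{NL}\le\eta^2$. Comparing the objective with its value at zero gives $\|W\|\le\Omega M\log L$. Also $\|S^0\|\le\Omega^3/2$.

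By Lemma 7, the unambiguous states within δ of this state have mass at least $1/10$. One of them has $e^\Lambda\Xi\le10e^{K\tau}$. Property 3 follows from the description of $\mathcal H$. For a fixed penalty, omit the grid and Lemma 9. ∎

## Appendix C. Proofs of Theorems 1, 2 and 4

Throughout, $C$, $\mathcal F$ and $J$ refer to the state supplied by Proposition 10. Since $\Xi\ge1$, we have $\Lambda\le K\tau$.

### C.1 Proof of Theorem 1

By Lemma 6(iv) and (i), $\mathcal F$ has a fixed point $C^\circ$ within $KM^{-1/4}$ of $C_\Sigma$. Take $C'=C^\circ$ in the definition of Λ. Concavity of ψ and Lemma 6(iii) give

$$\Lambda\ge\varphi(C)-\varphi(C_{\rm s})+cM\min(\|C_{\rm s}-C^\circ\|,1)^2-K\tau .$$

With (5) and $\Lambda+\log\Xi\le K\tau$, this shows first that $\|C_{\rm s}-C^\circ\|\le KM^{-1/4}$. It then gives $\|C_{\rm a}\|\le KM^{-1/4}$ and $\log\Xi\le K\tau$. Hence

$$\|C-C_\Sigma\|\le KM^{-1/4},\qquad|\operatorname{err}_j|\le K\sigma^2M^{-1/4}.$$

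Now $\|U^+\|^2\le KM$, so the case $j=2$ yields $\sigma^2\le K+K\sigma^2M^{-1/4}$. Thus $\sigma^2\le K$, and $|\operatorname{err}_1|\le KM^{-1/4}$.

Since $q$ is Lipschitz, replacing $C$ by $C_\Sigma$ costs $KM^{-1/4}$. Replacing the state by the fit costs at most $K\Omega\delta$. ∎

### C.2 Bounded test scores

**Lemma 11.** *If $N\le\kappa M$ and $\sigma^2\le K$, then $C$ is bounded. Moreover, $\|C_{\rm a}\|$, $\max_j|\operatorname{err}_j|$ and $\|\mathcal F(C_{\rm s})-C_{\rm s}\|$ are all $O(M^{-1/4})$.*

*Proof.* Boundedness follows from (8). For $0\le s\le1$ and $C'=C_{\rm s}+sI$, (4) gives $\mathcal R(C')\preceq\mathcal R(C_{\rm s})-cMsI$. Also $h(C')-h(C_{\rm s})\le KMs$. By (3),

$$\Lambda\ge\varphi(C)-\varphi(C_{\rm s})-KMs+(cMs-7d\tau)\operatorname{tr}\mathcal F(C_{\rm s}).$$

The choice $s=7d\tau/(cM)$, together with (5), bounds $C_{\rm a}$ and Ξ as claimed. The choice $s=1$ shows that $\mathcal F(C_{\rm s})$ is bounded. Finally, $C'=\mathcal F(C_{\rm s})$ in (3) gives $\Lambda\ge cM\|\mathcal F(C_{\rm s})-C_{\rm s}\|^2-K\tau$. ∎

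### C.3 Proof of Theorem 2

We first bound $W$. Suppose that a fit has norm greater than a large constant $t$. By convexity, its rescaling to norm $t$ has objective at most $M\log L$. The rescaled matrix therefore has mean training loss at most $\log L$ and belongs to

$$\mathcal W=\Big\{W:\|W\|=t,\ \textstyle\sum_i\|w_i\|\le K\sqrt M\Big\}.$$

Condition on labels and factors satisfying the conditions in $\mathcal E$. At least half of the factors are bounded. For such a sample and $W\in\mathcal W$, some difference $u_a-u_y$ is Gaussian with mean at least $-Kt$ and standard deviation at least $ct$. Since $q\ge(u_a-u_y)_+$, the mean training loss has conditional expectation at least $ct$.

To bound its deviation uniformly, we use symmetrization and the vector contraction inequality (Maurer, 2016). That inequality says that, for $\sqrt2$-Lipschitz functions $g_\mu$ and independent signs,

$$\mathbb E\sup\sum_\mu\varepsilon_\mu g_\mu(u_\mu)\le2\,\mathbb E\sup\sum_{\mu,a}\varepsilon_{\mu a}u_{\mu a}.$$

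The expected uniform deviation is thus at most $KM^{-1/2}\mathbb E\sup_{\mathcal W}\langle W,Y\rangle$, where $Y$ has centered Gaussian entries of variance at most κ. Split its rows $Y_i$ at norm $\sqrt t$:

$$\langle W,Y\rangle\le\sqrt t\sum_i\|w_i\|+t\Big(\sum_i\|Y_i\|^21_{\{\|Y_i\|>\sqrt t\}}\Big)^{1/2}.$$

By fourth moments, the right side has expectation at most $K\sqrt{tM}$. The expected uniform deviation is therefore at most $K\sqrt t$. It is also $Kt/\sqrt M$-Lipschitz in $Z$. For large $t$, Gaussian concentration shows that, outside probability $e^{-cM}$, the mean training loss exceeds $\log L$ on all of $\mathcal W$.

So every fit has $\|W\|\le t$. It follows that $\|U\|^2\le KM$ and $\sigma^2\le K$. Apply Proposition 10 and Lemma 11 with a larger κ. Lemma 6(iv) transfers the approximate fixed point $C_{\rm s}$ to the SA equation of the fit. Lemma 6(i) then gives a bounded solution $C_\Sigma$. Theorem 1 and Lemma 6(ii) give the remaining claims. ∎

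We can now justify the remark after Theorem 4. Suppose that class $a$ has $n_a$ nonzero weights. By (6) and $\mathcal R\preceq MI$, we have $C_\Sigma\succeq(n_a/M)\bar e_a\bar e_a^\top$. If every $n_a\ge cM$, averaging over $a$ gives $C_\Sigma\succeq c'I$. By (8), $C^\top C\preceq KQ$, and $C$ is close to $C_\Sigma$. Hence $W^\top\Sigma W\succeq c''I$.

### C.4 Proof of Theorem 4

The assumptions give $\|U\|^2\le KM$ on $\mathcal E$, and $\|W\|\le\Omega^2$. Let $\ell_3,\ell_4,\dots$ run through a countable convergence-determining family of bounded Lipschitz functions. Apply Proposition 10 and Lemma 11, and let $\bar K$ exceed the resulting bound on $C$.

Take any sequence of data sets in the high-probability events, and any minimizers satisfying the assumptions. Along a subsequence, the class probabilities converge, the class means of $W^\top x$ converge to vectors $m_a$, $Q\to Q_0\succ0$, and $C\to C_0\succeq0$. The empirical law of $(y_\mu,u_\mu^+)$ then converges, with its second moments, to the mixture with components $\mathcal N(m_a,Q_0)$.

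For $C\succeq0$, the map $u\mapsto u+C\nabla q(y,u)$ is an injective local diffeomorphism at bounded distance from the identity. It is thus a diffeomorphism, and its inverse is jointly continuous in $C$ and its argument. So the empirical law of $(y_\mu,u_\mu)$ converges, with second moments, to the law with class densities $p_{C_0,m,Q_0}$, where

$$p_{C,m,Q}(u\mid y)=\mathsf n_Q\big(u+C\nabla q(y,u)-m_y\big)\det\big(I+C\nabla^2q(y,u)\big).$$

The criterion in (2) therefore converges uniformly in $C$. Up to an additive constant, its limit is the least Kullback–Leibler divergence from this law to $p_{C,m',Q'}$, over $m'$ and $Q'$. The divergence vanishes at $C=C_0$. We show that it vanishes nowhere else.

Suppose that $p_{C,m',Q'}=p_{C_0,m,Q_0}$, and fix $y$. Along rays in the open cone where $u_a$ is the strict maximum, $\nabla q\to e_a-e_y$ and $\nabla^2q\to0$ exponentially fast. Each log-density thus approaches a quadratic polynomial, and the two polynomials must coincide. This gives $Q'=Q_0$ and

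$$C(e_a-e_y)-m'_y=C_0(e_a-e_y)-m_y\qquad\text{for all }a .$$

Taking $a=y$ gives $m'_y=m_y$. The vectors $e_a-e_y$ span $\mathcal V$, so $C=C_0$.

Consequently $\hat C\to C_0$. Since $\operatorname{err}_1\to0$ and $q$ is Lipschitz, $\epsilon_{\rm ML}-\epsilon_{\rm pred}\to0$ along the subsequence. The original sequence was arbitrary, which proves the uniform statement. ∎
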